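# Concave Surrogates for Personalized Dose Finding: A Sharp Approximation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian (2016) proved that kernel losses with bandwidth $\phi$ approximate the value of a dose rule to within $O(\phi)$. Those losses lead to nonconcave maximization. Under the same Lipschitz condition, we obtain the same accuracy from a criterion that is linear on a convex set of randomized rules containing every linear rule. No concave criterion with as many parameters improves on its accuracy by more than an absolute constant factor. As the number $d$ of covariates grows, we determine the best possible accuracy exactly: error $\phi$ requires $d^{(\pi/2+o(1))/\phi}$ parameters. The sample version is a semidefinite program with a regret bound free of the dimension.

**Keywords:** Convex surrogate; Double robustness; Favard kernel; Personalized treatment

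## 1. Introduction

In a comment on Chen, Zeng, and Kosorok (2016), Qian (2016) showed that outcome weighted learning of an individualized dose rule (IDR) can use a wide class of kernels as its loss. If the mean reward is Lipschitz in the dose, the surrogate value is within $O(\phi)$ of the true value. Later work reduced this error by assuming more smoothness, to $O(\phi^2)$ in Kallus and Zhou (2018) and to higher orders in Ai, Fang, and Xie (2024). The resulting regret bounds concern the global maximizer of a nonconcave criterion, which the local algorithms in use are not guaranteed to find. Other guarantees rely on an optimization oracle or on realizability (Majzoubi et al. 2020; Wang, Krishnamurthy, and Slivkins 2024).

We ask whether the approximation theorem can hold for a concave criterion, and how many parameters this takes. Theorem 1 constructs such a criterion under Qian's condition and also attains the higher orders. Theorem 2 shows that the construction is optimal among all concave criteria, with a sharp constant in high dimension. Theorem 3 gives a polynomial-time learning method for linear and kernel rules. It needs no assumption on the covariate distribution, no concavity of the dose response, and no correct specification of the rule. Theorem 4 shows that statistical query algorithms cannot improve its order of regret under finite smoothness.

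The closest ideas come from learning theory. Kalai et al. (2008), Shalev-Shwartz, Shamir, and Sridharan (2011), and Goel et al. (2017) obtain convex programs by replacing one fixed nonlinearity with a polynomial. In dose finding the nonlinearity is unknown and differs between patients, and the fitted object must be converted to a dose. We make this conversion with a moment relaxation in the spirit of Lasserre (2001). For general nonconvex Lipschitz losses of a norm-bounded linear predictor, Zhang et al. (2015) reach accuracy $\phi$ in time exponential in $\phi^{-2}\log(1/\phi)$. The corresponding exponent here is $O(\phi^{-1})$.

## 2. Preliminaries

The data are $n$ iid copies of $(X,A,R)$, with covariates $X\in\mathcal X$, a dose rescaled to lie in $\mathcal A=[-1,1]$, and a reward $R\ge0$. The dose has a known conditional density $p(a|X)>0$. We assume that $Q(x,a)=E[R\mid X=x,A=a]$ is continuous in $a$ and that $E\sup_aQ(X,a)<\infty$.

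A randomized rule $\mu$ draws the dose from a distribution $\mu(\cdot|x)$. An IDR $f:\mathcal X\to\mathcal A$ is identified with the point mass at $f(x)$. For a function $h(x,a)$ and an integer $s\ge1$, write

$$\langle h,\mu\rangle=E\int h(X,a)\,\mu(da|X),\qquad \Lambda_s(h)=E\,\mathrm{Lip}\{\partial_a^{s-1}h(X,\cdot)\},$$

where Lip is the Lipschitz constant. The value of $\mu$ is $\mathcal V(\mu)=\langle Q,\mu\rangle$. Qian's Theorem 1 assumes $\Lambda_1(Q)<\infty$. For a probability density $g$ whose window around $f(X)$ lies in $\mathcal A$, its proof gives

$$\left|E\left[\frac{R}{\phi\,p(A|X)}\,g\left(\frac{A-f(X)}{\phi}\right)\right]-\mathcal V(f)\right|\le\phi\,\Lambda_1(Q)\int|z|g(z)\,dz.\tag{1}$$

Fix basis functions $\Phi:\mathcal X\to\mathbb R^d$. Let $\mathcal F$ consist of all rules $f(x)=\beta_0+\Phi(x)^\top\beta$ that map $\mathcal X$ into $\mathcal A$. A *concave surrogate with $D$ parameters* consists of a convex set $\mathcal U\subset\mathbb R^D$, a criterion $\ell(u;X,A,R)$ that is concave in $u\in\mathcal U$, and an arbitrary map $u\mapsto\mu_u$ to randomized rules. We require $E\ell(u)$ to be finite and to attain its maximum. Two constants measure its quality.

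- The *approximation constant* $\mathrm{app}_s$ is the least $\gamma$ such that $|E\ell(u)-\mathcal V(\mu_u)|\le\gamma\Lambda_s(Q)$ for all $u$ and all distributions with design $p$. It is set to $\infty$ unless every $f\in\mathcal F$ is one of the $\mu_u$.
- The *regret constant* $\mathrm{reg}_s$ is the least $\gamma\ge0$ such that $\sup_{f\in\mathcal F}\mathcal V(f)-\mathcal V(\mu_{u^*})\le\gamma\Lambda_s(Q)$ for all such distributions and all maximizers $u^*$ of $E\ell(u)$.

The first is the analogue of the factor $\phi\int|z|g$ in (1). Clearly $\mathrm{reg}_s\le2\,\mathrm{app}_s$.

We now construct the surrogate. Fix an integer $k\ge2$, and let $T_r(\cos\vartheta)=\cos r\vartheta$ be the Chebyshev polynomials. With $v_0=1$, define the compact convex set

$$\mathcal M_k=\left\{v\in\mathbb R^k:\ [v_{|i-j|}]_{i,j=0}^k\text{ is positive semidefinite}\right\}.$$

By the Carathéodory–Toeplitz theorem, $v\in\mathcal M_k$ if and only if some probability measure $\nu$ on $\mathcal A$ satisfies $\int T_r\,d\nu=v_r$ for $r\le k$. When the matrix is singular, this measure is unique and has at most $k$ atoms, which can be found from a null vector (Grenander and Szegő 1958).

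To select a measure $\nu_v$ for every $v$, subtract the smallest eigenvalue $\lambda$ from the diagonal. Take the unique measure of mass $1-\lambda$ representing the resulting matrix, and add $\lambda$ times the arcsine law. Uniqueness and weak compactness make $v\mapsto\nu_v$ continuous. Thus any measurable $u:\mathcal X\to\mathcal M_k$ defines a rule $\mu_u(\cdot|x)=\nu_{u(x)}$.

Let $\mathcal U_k$ be the set of such maps for which each $u_r(x)$ is a polynomial of degree at most $r$ in $\Phi(x)$. Their coefficients form a convex subset of $\mathbb R^{D_k}$, where

$$D_k=\sum_{r=1}^k\binom{d+r}{r}=\binom{d+k+1}{k}-1.$$

For $f\in\mathcal F$, the map $u^f=(T_r\circ f)_{r=1}^k$ belongs to $\mathcal U_k$. Its first two moments force zero variance, so $\mu_{u^f}=f$.

A *polynomial kernel* is a function $K(a,t)=\sum_{r=0}^kg_r(a)T_r(t)$, with integrable $g_r$, such that $\int_{\mathcal A}K(a,t)\,da=1$ for all $t$. With $u_0=1$, put

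$$\mathcal V_K(u)=E\left[\frac{R}{p(A|X)}\sum_{r=0}^kg_r(A)u_r(X)\right],\qquad
\varepsilon(K)=\sup_{t\in\mathcal A}\int_{-1}^1\left|I\{a<t\}-\int_a^1K(b,t)\,db\right|da.$$

The criterion $\mathcal V_K$ is linear in $u$, up to an additive constant. Let $\varepsilon_k=\inf_K\varepsilon(K)$, a number that depends only on $k$. Our explicit kernels have the form

$$K(a,t)=\frac{1+2\sum_{r=1}^k\lambda_rT_r(a)T_r(t)}{\pi\sqrt{1-a^2}}.\tag{2}$$

Finally, $\mathrm{dist}_m(h)$ denotes the uniform distance on $\mathcal A$ from $h$ to the polynomials of degree at most $m$.

### Theorem 1

The following bounds hold for every measurable $u:\mathcal X\to\mathcal M_k$. In particular, they hold on $\mathcal U_k$ and at $u^f$ for every IDR $f$.

(i) For every polynomial kernel,

$$|\mathcal V_K(u)-\mathcal V(\mu_u)|\le\varepsilon(K)\Lambda_1(Q).$$

The kernel (2) with $\lambda_r=\frac{r\pi}{2k+2}\cot\frac{r\pi}{2k+2}$ has $\varepsilon(K)\le\pi/(2k+2)$.

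(ii) Let $m=\lfloor k/2\rfloor$. For the kernel (2) with $\lambda_r=\min\{1,(2-r/m)_+\}$,

$$|\mathcal V_K(u)-\mathcal V(\mu_u)|\le4E\,\mathrm{dist}_m\{Q(X,\cdot)\}.$$

For $k\ge2s$, this is at most $C_sk^{-s}\Lambda_s(Q)$, where $C_s$ depends only on $s$.

**Proof**—Write $(Kh)(t)=\int K(a,t)h(a)\,da$ and $Q_x=Q(x,\cdot)$. Conditioning on $X$ and using the moments of $\mu_u$ gives

$$\mathcal V_K(u)=E\sum_{r=0}^ku_r(X)\int g_r(a)Q_X(a)\,da=E\int(KQ_X)(t)\,\mu_u(dt|X).$$

The error is therefore at most $E\|KQ_X-Q_X\|_\infty$. For Lipschitz $h$, Fubini's theorem gives

$$h(t)-(Kh)(t)=\int_{-1}^1h'(a)\left[I\{a<t\}-\int_a^1K(b,t)\,db\right]da.\tag{3}$$

Hence $\varepsilon(K)$ is the least constant for which $\|Kh-h\|_\infty\le\varepsilon(K)\,\mathrm{Lip}(h)$ for all such $h$. This proves the first claim.

For (2), the function $(Kh)(\cos\vartheta)$ is the Fourier sum of $H=h\circ\cos$ with its $r$th term multiplied by $\lambda_r$. Favard (1937) proved that, with the multipliers in (i), this sum is uniformly within $\pi\,\mathrm{Lip}(H)/(2k+2)$ of any $2\pi$-periodic Lipschitz function $H$. Since $\mathrm{Lip}(H)\le\mathrm{Lip}(h)$, part (i) follows.

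The multipliers in (ii) equal $2(1-r/(2m))_+-(1-r/m)_+$ and define the de la Vallée Poussin mean. Each Fejér mean is a contraction in the uniform norm, so $K$ has norm at most 3. It also fixes polynomials of degree at most $m$. Thus $\|Kh-h\|_\infty\le4\,\mathrm{dist}_m(h)$. Jackson's inequality, $\mathrm{dist}_m(h)\le C'_sm^{-s}\mathrm{Lip}(h^{(s-1)})$ for $m\ge s$ (DeVore and Lorentz 1993, chap. 7), completes the proof. ∎

### Remarks

1. For $K(a,t)=\phi^{-1}g((a-t)/\phi)$, identity (3) gives exactly (1). Taking $k\ge\pi/(2\phi)$ in part (i) gives error at most $\phi\Lambda_1(Q)$ with a linear criterion.

2. Theorem 1 covers rules that reach the ends of the dose range. Inequality (1) needs its window condition there: if $Q\equiv1$, $f\equiv1$, and $g$ is symmetric, the surrogate value in (1) is at most $1/2$.

3. The mean dose under $\mu_u$ is $u_1(x)$, which belongs to $\mathcal F$ when $u\in\mathcal U_k$. If $Q(x,\cdot)$ is concave, Jensen's inequality shows that this deterministic rule is at least as good as $\mu_u$.

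## 3. Optimality Among Concave Surrogates

The next result applies to every concave criterion and every way of converting its maximizer to a rule. It therefore covers weighted classification losses and also least squares or lasso regression followed by any policy optimization.

### Theorem 2

Let $\mathcal X=[-1,1]^d$ and $\Phi(x)=x$. Consider any design $p$ and any concave surrogate with $D$ parameters.

(i) For all $d\ge1$, $k\ge2$, and $s\ge1$, if $D\le D_k$, then

$$\min(\mathrm{app}_s,\mathrm{reg}_s)\ge3^{-1/2}(3\pi k)^{-s}.$$

(ii) If $k$ is fixed, $d\to\infty$, and $D=o(d^{k+1})$, then

$$\min(\mathrm{app}_1,\mathrm{reg}_1)\ge\varepsilon_k-o(1).$$

(iii) As $k\to\infty$, $k\varepsilon_k\to\pi/2$.

**Proof**—Let $\gamma$ be either constant. We may assume it is finite. Norms of vectors are Euclidean unless indicated.

*Step 1: perturbations that leave the maximizers unchanged.* Fix a covariate distribution and bounded functions $h_1,\dots,h_N$ with $\Lambda_s(h_m)<\infty$. Put $h_c=\sum_mc_mh_m$. We claim that

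$$\sup_{f\in\mathcal F}\langle h_c,f\rangle\le\gamma\Lambda_s(h_c)\tag{4}$$

for all $c$ in some subspace of $\mathbb R^N$ of codimension at most $D+1$.

Choose $\delta>0$ with $\delta N\max_m\|h_m\|_\infty\le1/2$. For $\|c\|_1\le N$, let $R$ be binary with conditional mean $1/2+\delta h_c$, and write $\Psi_c(u)$ for the resulting $E\ell(u)$. This is affine in $c$ and concave in $u$. Let $e_m$ be the $m$th unit vector and put $\Psi_m^\pm=\Psi_{\pm Ne_m}$. For $\|c\|_\infty<1$,

$$\Psi_c=\sum_{m,\pm}\frac{1\pm c_m}{2N}\Psi_m^\pm.$$

Let $u^*$ maximize $\Psi_0$. For finitely many concave functions with the same nonempty domain, the superdifferential of the sum is the sum of the superdifferentials (Rockafellar 1970, Theorem 23.8). Hence the $\Psi_m^\pm$ have supergradients $\zeta_m^\pm\in\mathbb R^D$ at $u^*$ that sum to zero. Impose the $D$ linear conditions $\sum_mc_m(\zeta_m^+-\zeta_m^-)=0$. Then

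$$\Psi_c(u)-\Psi_c(u^*)=\sum_{m,\pm}\frac{1\pm c_m}{2N}\left\{\Psi_m^\pm(u)-\Psi_m^\pm(u^*)-(\zeta_m^\pm)^\top(u-u^*)\right\}.$$

The weights are positive, and the terms in braces are nonpositive and free of $c$. So $\Psi_c$ and $\Psi_0$ have the same maximizers.

If $\gamma=\mathrm{reg}_s$, add the linear condition $\langle h_c,\mu_{u^*}\rangle=0$. The regret of $\mu_{u^*}$ is then $\delta\sup_f\langle h_c,f\rangle$, which gives (4).

If $\gamma=\mathrm{app}_s$, then $\Psi_0\equiv1/2$, because a constant $Q$ has $\Lambda_s(Q)=0$. Every $u$ is then a maximizer, so $\Psi_c$ is constant in $u$. Add the linear condition $\Psi_c(u^*)=\Psi_0(u^*)$. Now $\Psi_c\equiv1/2$, whereas $\mathcal V(f)=1/2+\delta\langle h_c,f\rangle$, which again gives (4). In both cases, homogeneity removes the restriction $\|c\|_\infty<1$.

Let $\Pi$ be the orthogonal projection onto this subspace. Since $\sum_m\|e_m-\Pi e_m\|^2\le D+1$, there is an index $m$ for which $c=\Pi e_m$ satisfies (4) and

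$$\|c-e_m\|^2\le\frac{D+1}{N},\qquad c_m=\|c\|^2=1-\|c-e_m\|^2.\tag{5}$$

*Step 2: proof of (i).* Let $Y=(Y_0,\dots,Y_d)$ be uniform on $[\pi,3\pi]\times[-\pi,\pi]^d$, and put $X=(Y_1,\dots,Y_d)/Y_0$. For each $m\in\mathbb Z^{d+1}$ with $\|m\|_1\le k$, define

$$f_m(x)=\frac{m_0+\sum_{j=1}^dm_jx_j}{k},\qquad h_m(x,a)=E[\cos(kY_0a-m^\top Y)\mid X=x].$$

Then $f_m\in\mathcal F$ and $kY_0f_m(X)=m^\top Y$. The functions $e^{im^\top Y}$ are orthonormal, so $\langle h_m,f_{m'}\rangle=I\{m=m'\}$. Also, for every integer $s\ge0$,

$$E\sup_a|\partial_a^sh_c(X,a)|\le(3\pi k)^s\,E\Big|\sum_mc_me^{-im^\top Y}\Big|\le(3\pi k)^s\|c\|.\tag{6}$$

Counting the nonnegative and the nonpositive vectors $m$ shows that $N\ge2D_k+1$. The vector in (5) therefore has $\|c\|^2\ge D_k/(2D_k+1)\ge1/3$. By (4) and (6),

$$\|c\|^2=c_m=\langle h_c,f_m\rangle\le\gamma(3\pi k)^s\|c\|.$$

This proves (i).

*Step 3: a dual description of $\varepsilon_k$.* Fix $\eta>0$. We find points $t_1,\dots,t_J\in\mathcal A$ and functions $q_1,\dots,q_J$ on $\mathcal A$, vanishing at $-1$, such that

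$$\sum_j\mathrm{Lip}(q_j)\le1,\qquad\sum_jt_j^rq_j\equiv0\quad(0\le r\le k),\qquad\sum_jq_j(t_j)\ge\varepsilon_k-\eta.\tag{7}$$

Let $H(t)\in L^1(\mathcal A)$ be the indicator of $[-1,t)$. Let $\mathcal P$ be the space of polynomials in $t$ of degree at most $k$ with coefficients in $L^1(\mathcal A)$. As $K$ varies, the function $a\mapsto\int_a^1g_r$ ranges over all absolutely continuous functions equal to $I\{r=0\}$ at $-1$ and to 0 at 1. These are dense in $L^1$, so

$$\varepsilon_k=\inf_{P\in\mathcal P}\sup_t\|H(t)-P(t)\|_{L^1}\le2.$$

Take a grid $t_1,\dots,t_J$ containing $k+1$ fixed points. If $\max_j\|H(t_j)-P(t_j)\|_{L^1}\le2$, Lagrange interpolation at those points bounds the Lipschitz constant of $P$ in terms of $k$ alone. The map $H$ is 1-Lipschitz. For a fine enough grid, therefore,

$$\inf_{P\in\mathcal P}\max_j\|H(t_j)-P(t_j)\|_{L^1}\ge\varepsilon_k-\eta.$$

Apply the Hahn–Banach theorem in $(L^1)^J$ with the maximum norm. It gives $\psi_j\in L^\infty$ with $\sum_j\|\psi_j\|_\infty\le1$, with $\sum_jt_j^r\psi_j=0$ for $r\le k$, and with $\sum_j\int H(t_j)\psi_j\ge\varepsilon_k-\eta$. The functions $q_j(a)=\int_{-1}^a\psi_j$ satisfy (7).

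*Step 4: proof of (ii).* Let $X$ be uniform on $\{-1,1\}^d$, and fix an integer $\sigma\ge\max(k+1,\eta^{-2})$. Choose a maximal family of $\sigma$-subsets $S$ of $\{1,\dots,d\}$ whose pairwise intersections have at most $k$ elements. Each member excludes at most $\binom{\sigma}{k+1}\binom{d-k-1}{\sigma-k-1}$ subsets, so the family has size

$$N\ge\binom{d}{k+1}\Big/\binom{\sigma}{k+1}^2.$$

For each member define

$$f_S(x)=\frac1\sigma\sum_{i\in S}x_i,\qquad h_S(x,a)=\sum_jq_j(a)\prod_{i\in S}(1+t_jx_i).$$

The $j$th product is a probability density with respect to the law of $X$. Under it, the $X_i$ with $i\in S$ are independent, with mean $t_j$ and variance at most 1. Hence (7) gives

$$\Lambda_1(h_S)\le1,\qquad\langle h_S,f_S\rangle\ge\sum_j\{q_j(t_j)-\sigma^{-1/2}\mathrm{Lip}(q_j)\}\ge\varepsilon_k-2\eta.\tag{8}$$

Expanding the products and using the middle condition in (7),

$$h_S(x,a)=\sum_{r=k+1}^\sigma\Big\{\sum_jt_j^rq_j(a)\Big\}\sum_{G\subset S,\,|G|=r}\ \prod_{i\in G}x_i.$$

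Each function in braces is 1-Lipschitz. The monomials are orthonormal, and no set $G$ in this expansion lies in two members of the family. It follows that, for every $b\in\mathbb R^N$,

$$\Lambda_1(h_b)\le\sum_{r=k+1}^\sigma\binom{\sigma}{r}^{1/2}\|b\|\le2^\sigma\|b\|.$$

Since $h_b(x,-1)=0$, we also have $|\langle h_b,f\rangle|\le2^{\sigma+1}\|b\|$ for every $f$.

Take $S$ and $c$ from (5). Because $D=o(d^{k+1})$, the vector $b=c-e_S$ has norm $o(1)$. Combining (4) and (8) yields $\varepsilon_k-2\eta-o(1)\le\gamma\{1+o(1)\}$. As $\eta$ is arbitrary, (ii) follows.

*Step 5: proof of (iii).* This limit is essentially due to Nikol'skii (1946), and we include a short proof. Theorem 1 gives the upper bound. For the lower bound, fix an integer $l\ge1$ and put $J=k+2l+1$, $\vartheta_j=j\pi/J$, and $t_j=\cos\vartheta_j$ for $0\le j\le J$.

The piecewise linear function with $h(t_j)=(-1)^j\tan(\pi/(2J))\sin\vartheta_j$ has slopes $\pm1$. If $P$ is a polynomial of degree at most $k$, then $\sin^{2l}\vartheta\,P(\cos\vartheta)$ is an even trigonometric polynomial of degree less than $J$ that vanishes at 0 and $\pi$. Thus $\sum_j(-1)^j\sin^{2l}\vartheta_j\,P(t_j)=0$. Taking $P=Kh$ gives

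$$\varepsilon(K)\ge\|h-Kh\|_\infty\ge\tan\Big(\frac{\pi}{2J}\Big)\frac{\sum_j\sin^{2l+1}\vartheta_j}{\sum_j\sin^{2l}\vartheta_j}.$$

Therefore $\liminf_kk\varepsilon_k\ge(\pi/2)\int_0^\pi\sin^{2l+1}\big/\int_0^\pi\sin^{2l}$. The ratio of integrals tends to 1 as $l\to\infty$. ∎

### Remarks

1. For every $d\ge1$ and $k\ge2$, the best $\mathrm{app}_1$ attainable with $D_k$ parameters lies between $1/(17k)$ and $\pi/(2k+2)$. For $k\ge2s$, the best $\mathrm{app}_s$ and $\mathrm{reg}_s$ both have order $k^{-s}$, uniformly in $d$.

2. If $D=\lfloor d^\kappa\rfloor$ with $k<\kappa<k+1$, the best $\mathrm{app}_1$ converges exactly to $\varepsilon_k$ as $d\to\infty$. Consequently, the least number of parameters for which a concave surrogate has error at most $\phi\Lambda_1(Q)$ is
$$d^{(\pi/2+o(1))/\phi},$$
where first $d\to\infty$ and then $\phi\to0$.

3. The distributions in the proof have $\Lambda_s(Q)$ small relative to the range of $R$, and they use the fact that Qian's condition bounds only an average over $X$. Theorem 4 below uses derivatives that are uniformly bounded and of order one.

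4. Step 1 adapts the first-order argument used to bound the prediction dimension of convex losses (Ramaswamy and Agarwal 2016; Finocchiaro, Frongillo, and Waggoner 2021), followed by the classical trace argument for widths. Chornomaz, Moran, and Waknine (2025) relate the dimension of convex reductions of classification to VC dimension. Placing a dual witness on many subsets of coordinates, as in Step 4, follows Sherstov (2011) and Dachman-Soled et al. (2015).

## 4. Learning IDR by Semidefinite Programming

We now let $\Phi(x)$ take values in a separable Hilbert space, with $\|\Phi(x)\|\le1$ and the intercept absorbed in $\Phi$. This includes the kernel rules of Chen, Zeng, and Kosorok (2016). For $B\ge1$, let $\mathcal F_B$ be the set of rules $f(x)=\Phi(x)^\top\beta$ with $\|\beta\|\le B$ and $|f|\le1$.

Put $\Phi_k=(1,\Phi,\Phi^{\otimes2},\dots,\Phi^{\otimes k})$ and $u_w(x)=(w_r^\top\Phi_k(x))_{r=1}^k$. For either explicit kernel in Theorem 1, define $\xi_i\in\mathbb R^k$ by

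$$\xi_{ir}=\frac{R_i\,g_r(A_i)}{p(A_i|X_i)}\,I\{|A_i|\le\cos(1/n)\}.$$

Let $\hat w$ solve

$$\max_w\ \frac1n\sum_{i=1}^n\xi_i^\top u_w(X_i)\quad\text{subject to}\quad u_w(X_i)\in\mathcal M_k\ (i\le n),\quad\|w_r\|\le(2B+1)^k\ (r\le k).\tag{9}$$

Each $w_r$ can be taken in the span of the $\Phi_k(X_i)$, whose inner products are $\sum_{j=0}^k\{\Phi(X_i)^\top\Phi(X_{i'})\}^j$. So (9) is a bounded semidefinite program in at most $nk$ variables, strictly feasible at $w=0$. For fixed $B$, it can be solved to any fixed accuracy in time polynomial in $n$ and $k$.

Let $\bar u_w(x)$ be the Euclidean projection of $u_w(x)$ onto $\mathcal M_k$. The estimated rule is $\hat\mu=\mu_{\bar u_{\hat w}}$.

### Theorem 3

Suppose $0\le R\le1$ and $p\ge p_0>0$. Let $b_k$ be the error bound in Theorem 1 for the chosen kernel. Then

$$\sup_{f\in\mathcal F_B}\mathcal V(f)-E\mathcal V(\hat\mu)\le2b_k+5k^2(2B+1)^k\sqrt{\frac{\log(2n)}{p_0n}}.$$

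**Proof**—Fix $f\in\mathcal F_B$ and write $T_r(t)=\sum_j\tau_{rj}t^j$. The recursion $T_{r+1}=2tT_r-T_{r-1}$ gives $\sum_j|\tau_{rj}|B^j\le(2B+1)^r$. Hence $w_r=(\tau_{rj}\beta^{\otimes j})_j$ is feasible in (9), and it has $u_w=u^f$.

Both kernels have $|\lambda_r|\le1$, so $|g_r(a)|\le2/(\pi\sqrt{1-a^2})$. For any $\mathcal M_k$-valued $u$, the truncation in $\xi$ therefore changes the population criterion by at most $4k/(\pi n)$. Moreover,

$$E\|\xi\|^2\le\frac{4k}{\pi^2p_0}\int_{|a|\le\cos(1/n)}\frac{da}{1-a^2}\le\frac{k\log(2n)}{p_0}.$$

The functions $\bar u_{\hat w}$ and $u_{\hat w}$ agree at the data points. Optimality of $\hat w$ and Theorem 1 thus give

$$\mathcal V(f)-E\mathcal V(\hat\mu)\le2b_k+\frac{4k}{n}+E\sup_w(\mathbb P_n-P)\{\xi^\top\bar u_w(X)\},\tag{10}$$

where $\mathbb P_n-P$ is the centered empirical measure and the supremum is subject only to the norm constraints.

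We use the vector contraction inequality of Maurer (2016). If $|\psi_i(w)-\psi_i(w')|\le\|v_i(w)-v_i(w')\|$ on a countable index set, then for independent random signs,

$$E\sup_w\sum_i\omega_i\psi_i(w)\le\sqrt2\,E\sup_w\sum_{i,r}\omega_{ir}v_{ir}(w).$$

Continuity lets us restrict $w$ to a countable dense set. Projection onto $\mathcal M_k$ is nonexpansive, so we may take $v_i(w)=\|\xi_i\|u_w(X_i)$. After symmetrization, the last term of (10) is at most

$$\frac{2\sqrt2}{n}(2B+1)^k\sum_{r=1}^kE\Big\|\sum_i\omega_{ir}\|\xi_i\|\Phi_k(X_i)\Big\|\le2\sqrt2\,k(2B+1)^k\sqrt{\frac{(k+1)E\|\xi\|^2}{n}}.$$

This is at most $4k^2(2B+1)^k\sqrt{\log(2n)/(p_0n)}$. Since $p_0\le1/2$, the term $4k/n$ is at most a quarter of that bound. ∎

Take the kernel of Theorem 1(ii) with $k=\lfloor\log n/\{4\log(2B+1)\}\rfloor$. If $\Lambda_s(Q)<\infty$, the regret is $O\{(\log n)^{-s}\}$, and $s$ need not be known. Equivalently, regret $\phi$ takes $\exp\{O(\phi^{-1/s})\}$ observations and operations.

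If the functions $Q(x,\cdot)$ are analytic and uniformly bounded on a fixed complex neighborhood of $\mathcal A$, then $\mathrm{dist}_m$ decays geometrically (DeVore and Lorentz 1993, chap. 7). The same estimator then has regret $O(n^{-c})$ for some $c>0$, so its cost is polynomial in $1/\phi$.

The logarithmic rate cannot be improved by a broad class of algorithms, convex or not. A *statistical query algorithm* (Kearns 1998) accesses the distribution by requesting expectations of functions $\chi(X,A,R)\in[-1,1]$. Each answer is accurate to within a tolerance $\tau$.

### Theorem 4

Let $k\ge2$, $s\ge1$, $\mathcal X=[-1,1]^{k-1}$, and $\Phi(x)=(1,x^\top)^\top/\sqrt k$. Suppose an algorithm makes at most $q$ queries, where $q/\tau^2+4\le2^{k-1}$, and returns any randomized rule $\hat\mu$. Then there are a distribution with binary $R$ and $|\partial_a^sQ|\le1$, and valid answers to the queries, for which

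$$\sup_{f\in\mathcal F_1}\mathcal V(f)-\mathcal V(\hat\mu)\ge\tfrac14(3\pi k)^{-s}$$

with probability at least $1/2$.

**Proof**—We use the counting argument of Blum et al. (1994) with the construction in Step 2 of Theorem 2, restricted to $m\in\{-1,1\}^k$. Each $f_m$ belongs to $\mathcal F_1$. Put $\alpha=(3\pi k)^{-s}/2$. Let $E_m$ correspond to $Q=1/2+\alpha h_m$, which satisfies the derivative bound, and let $E_0$ correspond to $Q=1/2$. By (6) with $s=0$ and duality, every query $\chi$ and every rule $\mu$ satisfy

$$\sum_m(E_m\chi-E_0\chi)^2\le4\alpha^2\le1,\qquad\sum_m\langle h_m,\mu\rangle^2\le1.$$

Let each query be answered by $E_0\chi$ whenever that answer is valid. Fix the internal randomness of the algorithm, and consider the run in which every answer is $E_0\chi$. Some answer is invalid for at most $q/\tau^2$ indices $m$, and the output has $\langle h_m,\hat\mu\rangle\ge1/2$ for at most four indices. The remaining indices make up at least half of the total. For each of them this is the actual run, and its regret is at least $\alpha/2$. Averaging over $m$ and the internal randomness completes the proof. ∎

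If $q$ and $1/\tau$ are polynomial in $n$, we can take $k=O(\log n)$. The lower bound then has order $(\log n)^{-s}$, which matches Theorem 3.

## 5. A Doubly Robust Criterion

Qian's augmented criterion requires a Lipschitz working model for $Q$. The accompanying algorithm also requires that model to be convex or concave in the dose, and it shifts the weights to make them nonnegative. None of these restrictions is needed when the usual augmentation (Zhang et al. 2012) is applied to $\mathcal V_K$. For working models $\tilde Q$ and $\tilde p>0$, define

$$\mathcal V_K^D(u)=E\sum_{r=0}^ku_r(X)\left[\int g_r(a)\tilde Q(X,a)\,da+\frac{g_r(A)\{R-\tilde Q(X,A)\}}{\tilde p(A|X)}\right].$$

### Theorem 5

Suppose the terms above are absolutely integrable. Then $\mathcal V_K^D$ is affine in $u$. If $\tilde Q=Q$ or $\tilde p=p$, it satisfies the bounds of Theorem 1.

**Proof**—The first claim is immediate. Conditioning on $X$ gives

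$$\mathcal V_K^D(u)-\mathcal V_K(u)=E\sum_{r=0}^ku_r(X)\int g_r(a)(Q-\tilde Q)(X,a)\left\{\frac{p(a|X)}{\tilde p(a|X)}-1\right\}da,$$

which is zero in either case. ∎

Unlike Qian's criterion, this one generally keeps its approximation error when $\tilde Q=Q$. With the kernel of Theorem 1(ii), the error vanishes under either correct model if $Q$ is a polynomial in the dose of degree at most $k/2$.

## 6. Discussion

The $O(\phi)$ approximation of the value can be achieved by a concave criterion, and Theorems 1 and 2 determine how many parameters this takes. The method has two costs. The estimated rule is in general randomized and need not be linear. Also, under finite smoothness its sample bound is logarithmic, whereas an exact global maximizer of a nonconcave kernel criterion has a polynomial rate. Theorem 4 shows that this gap is unavoidable for statistical query algorithms with polynomial resources, but it does not cover every conceivable algorithm.

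Two questions remain open. We found the limiting approximation constant exactly, but the limiting regret constant only up to a factor of two. In addition, the Toeplitz description of $\mathcal M_k$ is specific to a scalar dose, so sharp results for drug combinations would need a different construction.
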